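\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\Cref}{C_{\mathrm{ref}}}
\newcommand{\Cuni}{C_{\mathrm{uni}}}
\newcommand{\Lam}{\Lambda_{\eta,m}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Fast Offline Rates in KL-Regularized General-Sum Games\\ via Completing the Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

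\begin{document}
\maketitle

\begin{abstract}
In a KL-regularized general-sum game, one can fit the rewards to $n$ logged samples by least squares and play a Nash equilibrium of the fitted game. \citet{cz26a} showed that the resulting policy has exploitability $\widetilde{\mathcal O}(1/n)$, without any pessimistic correction. We give a self-contained proof of about one page, including the regression bound. A player who deviates from the fitted equilibrium pays a squared Hellinger distance, and this cost absorbs the estimation error when we complete the square, one action at a time. The proof needs the data to cover only the reference policy, rather than all unilateral deviations from it. The same inequality yields their guarantee for coarse correlated equilibria.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Offline learning in games asks for an approximate equilibrium computed from a fixed log of past play. The log may say little about the strategies to which a player could deviate, and the usual remedy is to estimate their values conservatively \citep{cd22}.

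\citet{cz26a} proved that this remedy is unnecessary when every player is penalized by the KL divergence to a reference policy. Their main result (their Theorem~4.2) is an $\widetilde{\mathcal O}(1/n)$ bound on the exploitability of a plug-in Nash equilibrium, computed by an algorithm called GANE. Their proof splits each player's gap into three terms and writes the best-response values as log-partition functions. It then invokes the smoothness of that function in the $\ell_\infty$ norm and cancels two first-order errors. What remains is the error at the worst action, which is controlled by constructing a deviation that selects this action and assuming that the data cover it. The smoothness inequality and the least-squares rate are used as known facts.

We avoid this route by never evaluating the best-response value. Instead, we bound the gain from a deviation directly, by a sum of concave quadratics in one variable. The contributions are the following.

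\begin{enumerate}
\item \textbf{An Elementary Proof of the Fast Rate.} The decomposition, the smoothness inequality, the cancellation and the worst-action deviation are replaced by $\log t\le t-1$ and $bc-b^2/\eta\le\eta c^2/4$. The only other inequalities needed are those of Jensen and Markov. Appendix~\ref{app:ne} contains the entire proof.
\item \textbf{A Weaker Coverage Condition.} No maximum over actions arises, so coverage of the reference policy suffices. The bound has an explicit constant and no hidden logarithms.
\item \textbf{One Lemma for Both Equilibria.} The same lemma gives the logarithmic regret bound, and hence the second theorem of \citet{cz26a}, by a telescoping sum.
\end{enumerate}
The elementary inequalities we use are classical, and Section~\ref{sec:related} gives their sources. The contribution is the shorter route to these theorems.

\paragraph{Organization.}
Sections~\ref{sec:setup} and~\ref{sec:coverage} give the model and the coverage conditions. Section~\ref{sec:ne} treats Nash equilibria and Section~\ref{sec:cce} coarse correlated equilibria. Sections~\ref{sec:related}--\ref{sec:conclusion} discuss earlier work and the scope of the result. Full proofs are in Appendix~\ref{app:proof}.

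\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Proof} & \textbf{Gap Decomposition} & \textbf{Quadratic Bound From} & \textbf{Coverage}\\
\midrule
\citet{cz26a} & Three terms & Log-partition smoothness & Unilateral\\
\citet{cz26b} & Three terms & Pinsker and Fenchel duality & Unilateral\\
\textbf{This paper} & None & Completing the square & Reference only\\
\bottomrule
\end{tabular}
\caption{Proofs of the $1/n$ rate for the plug-in Nash equilibrium of an $m$-player KL-regularized game. The second is stated for $\alpha$-potential games.}
\end{table}

\section{Problem Formulation}
\label{sec:setup}

We use the model of \citet{cz26a}. A context $x\in\mathcal X$ is drawn from $\rho$. Each player $i\in[m]$ picks an action $a_i$ from a finite set $\mathcal A_i$ and earns $r_i^\star(x,\ba)\in[0,1]$, where $\ba=(a_1,\dots,a_m)$. A joint policy $\pi$ assigns a distribution over joint actions to each context. Its marginals on player $i$ and on the remaining players are $\pi_i$ and $\pi_{-i}$.

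\subsection{KL-Regularized Objectives}
Fix $\eta>0$ and a product reference policy $\piref=\prod_i\piref_i$, and put $\Lam=e^{\eta m}$. The value and the best-response value of player $i$ are
\[
V_i^\pi(x)=\E_{\ba\sim\pi(\cdot|x)}[r_i^\star(x,\ba)]-\eta^{-1}\KL\big(\pi_i(\cdot|x)\,\|\,\piref_i(\cdot|x)\big),
\qquad
V_i^{\dagger,\pi_{-i}}(x)=\max_{q\in\Delta(\mathcal A_i)}V_i^{q\times\pi_{-i}}(x).
\]
Using an action of reference probability zero gives value $-\infty$. Neither best responses nor the algorithms below use such actions, so we discard them at each context.

\subsection{Target Equilibria}
The total exploitability of a joint policy is
\[
\Gap(\pi)=\sum_{i=1}^m\E_{x\sim\rho}\big[V_i^{\dagger,\pi_{-i}}(x)-V_i^\pi(x)\big].
\]
We write $\Gap_{\mathrm{NE}}$ when $\pi$ is a product policy and the target is a regularized Nash equilibrium (NE). We write $\Gap_{\mathrm{CCE}}$ when correlation is allowed and the target is a regularized coarse correlated equilibrium (CCE).

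\subsection{Offline Learning Model}
The data are $n$ independent records $(x_\tau,\ba_\tau,r_{\tau,1},\dots,r_{\tau,m})$, with $(x_\tau,\ba_\tau)\sim\mu$ and $r_{\tau,i}=r_i^\star(x_\tau,\ba_\tau)+\xi_{\tau,i}$. The noise is $1$-sub-Gaussian: $\E[e^{\lambda\xi_{\tau,i}}\mid x_\tau,\ba_\tau]\le e^{\lambda^2/2}$ for all real $\lambda$. Each player has a finite class $\cQ_i$ of $[0,1]$-valued functions, and we assume realizability, $r_i^\star\in\cQ_i$, throughout. Let $|\cQ|=\max_i|\cQ_i|$. The least-squares estimate, with any rule for ties, and its error are
\begin{equation}
\label{eq:ls}
\hat Q_i\in\operatorname*{argmin}_{f\in\cQ_i}\sum_{\tau=1}^n\big(f(x_\tau,\ba_\tau)-r_{\tau,i}\big)^2,
\qquad \cZ_i=\hat Q_i-r_i^\star .
\end{equation}
The \emph{fitted game} has rewards $\hat Q_i$ in place of $r_i^\star$, and its values are written $\hat V_i^\pi$.

\section{Data Coverage}
\label{sec:coverage}

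\subsection{Unilateral Concentrability}
The theorems of \citet{cz26a} are stated under the following condition.

\begin{assumption}[Reference-Anchored Unilateral Concentrability, \citealp{cz26b}]
\label{ass:uni}
For every player $i$ and every policy $\pi_i'$ of that player, $\rho(x)\,\pi_i'(a_i|x)\,\piref_{-i}(\ba_{-i}|x)\le\Cuni\,\mu(x,\ba)$.
\end{assumption}

\subsection{Reference Concentrability}
Our proof uses only the case $\pi_i'=\piref_i$.

\begin{assumption}[Reference Concentrability]
\label{ass:ref}
$\rho(x)\,\piref(\ba|x)\le\Cref\,\mu(x,\ba)$.
\end{assumption}

Assumption~\ref{ass:uni} implies Assumption~\ref{ass:ref} with $\Cref=\Cuni$, so the theorems below contain the original ones. The two constants can be far apart. If the reference policy collected the data, then $\Cref=1$, whereas $\Cuni\ge\max_i|\mathcal A_i|$.

\section{Pessimism-Free Nash Equilibria}
\label{sec:ne}

\paragraph{Algorithm 1 (GANE, \citealp{cz26a}).}
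Compute the estimates~\eqref{eq:ls}. Return any regularized NE of the fitted game, that is, a product policy $\hat\pi$ such that $\hat\pi_i(\cdot|x)$ maximizes $q\mapsto\hat V_i^{q\times\hat\pi_{-i}}(x)$ for all $i$ and $x$.

\subsection{Best-Response Analysis}
Once the context and the opponents are fixed, a player faces a payoff vector $v$ and a positive reference distribution $\nu$ on a finite set. Define the objective and the \emph{Gibbs distribution} by
\[
J_v(q)=\ip{q}{v}-\eta^{-1}\KL(q\,\|\,\nu),
\qquad
p_v=\frac{\nu\,e^{\eta v}}{\ip{\nu}{e^{\eta v}}}.
\]
Products, functions and inequalities of vectors are coordinatewise. Part~(a) below is the standard description of the best response. Part~(b) bounds the cost of responding to $v$ when the true payoff is $u$.

\begin{lemma}[Plug-In Inequality]
\label{lem:plugin}
Let $u,v$ be real vectors.
\begin{enumerate}
\item[(a)] The unique maximizer of $J_v$ is $p_v$. If $0\le v\le1$, then $p_v\le e^\eta\nu$.
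\item[(b)] For every distribution $q$,
\[
J_u(q)-J_u(p_v)\le\frac\eta2\,\ip{q+p_v}{(u-v)^2}.
\]
\end{enumerate}
\end{lemma}

\subsection{Statistical Guarantees for GANE}

\begin{theorem}
\label{thm:ne}
Let Assumption~\ref{ass:ref} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every possible output $\hat\pi$ of GANE satisfies
\[
\Gap_{\mathrm{NE}}(\hat\pi)\le\frac{9\,m\,\eta\,\Lam\,\Cref\,\log(|\cQ|/\delta)}{n}.
\]
In particular, under Assumption~\ref{ass:uni} the bound holds with $\Cuni$ in place of $\Cref$.
\end{theorem}

The last sentence is Theorem~4.2 of \citet{cz26a}, with the constant $9$ in place of $\widetilde{\mathcal O}$.

\subsection{Proof Sketch of Theorem~\ref{thm:ne}}

\paragraph{Completing the square.}
Moving from $p=p_v$ to $q$ loses at least $\eta^{-1}\sum(\sqrt q-\sqrt p)^2$ in the fitted game. The estimation error gives back $\sum(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)(u-v)$. Completing the square in $\sqrt q-\sqrt p$ proves Lemma~\ref{lem:plugin}(b).

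\paragraph{Passing to the data.}
Each equilibrium strategy and each true best response is a Gibbs distribution, so it is at most $e^\eta$ times its reference. The gap of player $i$ is therefore at most $\eta\Lam\Cref\,\E_\mu[\cZ_i^2]$, and a Chernoff bound shows that $\E_\mu[\cZ_i^2]$ is of order $1/n$. Appendix~\ref{app:ne} gives every step.

\section{Pessimism-Free Coarse Correlated Equilibria}
\label{sec:cce}

The second algorithm of \citet{cz26a} replaces the equilibrium computation by self-play. Nothing in this section is needed for Theorem~\ref{thm:ne}.

\paragraph{Algorithm 2 (GAMD, \citealp{cz26a}).}
Compute the estimates~\eqref{eq:ls} and set $\pi_i^{(1)}=\piref_i$. For $t=1,\dots,T$, let $\pi^{(t)}=\prod_i\pi_i^{(t)}$ and $\bar Q_i^{(t)}(x,a_i)=\E_{\ba_{-i}\sim\pi^{(t)}_{-i}(\cdot|x)}[\hat Q_i(x,a_i,\ba_{-i})]$, and update at each context
\begin{equation}
\label{eq:update}
\pi_i^{(t+1)}\propto\big(\piref_i\big)^{1/t}\big(\pi_i^{(t)}\big)^{(t-1)/t}\exp\big(\eta\,\bar Q_i^{(t)}/t\big).
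\end{equation}
Return the mixture $\bar\pi=\frac1T\sum_{t=1}^T\pi^{(t)}$.

\subsection{Theoretical Guarantees of GAMD}

\begin{lemma}[External Regret]
\label{lem:regret}
Let $v_1,\dots,v_T$ have entries in $[0,1]$. Put $s_0=0$, $s_t=\frac1t\sum_{k\le t}v_k$ and $q_t=p_{s_{t-1}}$. Then every distribution $q$ satisfies
\[
\sum_{t=1}^T\big(J_{v_t}(q)-J_{v_t}(q_t)\big)\le\eta\,(1+\log T).
\]
\end{lemma}

\begin{theorem}
\label{thm:cce}
Let Assumption~\ref{ass:ref} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, the output of GAMD satisfies
\[
\Gap_{\mathrm{CCE}}(\bar\pi)\le\frac{m\eta\,(1+\log T)}{T}+6m\sqrt{\frac{\Lam\,\Cref\,\log(|\cQ|/\delta)}{n}} .
\]
\end{theorem}

This implies Theorem~5.2 of \citet{cz26a}, including the rate $\widetilde{\mathcal O}(1/\sqrt n)$ for $T\ge\sqrt n$. Their additional $\widetilde{\mathcal O}(1/n)$ term is not needed.

\subsection{Proof Sketch of Theorem~\ref{thm:cce}}
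In round $t$, a player responds to the average payoff $s_{t-1}$, which is within $1/t$ of $s_t$. By Lemma~\ref{lem:plugin}(b), this costs at most $\eta/t^2$ in $J_{s_t}$. The regret is at most the sum of these costs with weights $t$, which is a harmonic sum. Convexity of the KL divergence turns the regret into a bound on the gap in the fitted game. Returning to the true rewards costs two root mean squared errors. See Appendices~\ref{app:regret} and~\ref{app:cce}.

\section{Related Work}
\label{sec:related}

\paragraph{Offline KL-Regularized Games.}
The model, both algorithms and both rates are due to \citet{cz26a}. We keep two steps of their proof: the bound $e^\eta$ on Gibbs likelihood ratios, and the use of Jensen's inequality to pass from marginal to joint errors. \citet{cz26b} introduced Assumption~\ref{ass:uni} and analyzed the same plug-in equilibrium in $\alpha$-potential games, with the factor $e^{\eta(m-1)}\Cuni$. Remark~\ref{rem:uni} recovers this factor too. For two-player zero-sum games, \citet{zcj26} obtain a fast rate with no exponential factor by using skew symmetry, which general-sum games lack.

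\paragraph{Fast Rates from KL Regularization.}
\citet{zygz24} showed that KL-regularized suboptimality in contextual bandits is quadratic in the reward error. Proofs of such bounds typically differentiate along a path of Gibbs policies, and then apply the mean value theorem \citep{zyxgz25} or an integral remainder \citep{hwgw26}. \citet{wsys25} used bounded likelihood ratios to obtain fast offline rates for preference learning without pessimism. Closest to our change of measure is the work of \citet{whw26}. For a two-player preference game, they express the loss through a KL divergence to the true best response, and bound it by a squared error using the curvature of the regularizer and the Gibbs ratio bound. Lemma~\ref{lem:plugin}(b) serves the same purpose as these estimates, and requires no intermediate policy, derivative or curvature bound.

\paragraph{Hellinger Distance and Least Squares.}
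The Gibbs variational identity is classical, as is the fact that KL divergence dominates squared Hellinger distance \citep[Chapter~2]{tsybakov09}. Factoring $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$ to compare two expectations is a standard change-of-measure device; see \citet[Lemma~A.11]{fkqr21}. Lemma~\ref{lem:plugin}(b) combines these three facts. Our regression step is the usual exponential-moment argument for a finite class \citep[see, e.g.,][]{zhang23}.

\paragraph{Logarithmic Regret.}
Logarithmic regret for strongly convex losses goes back to \citet{hak07}, and \citet{jacob22} proved it for KL-anchored play in games. The telescoping in Appendix~\ref{app:regret} is that of the strong follow-the-regularized-leader lemma \citep{mcmahan17}, with Lemma~\ref{lem:plugin}(b) bounding each term.

\section{Discussion}
\label{sec:discussion}

In unregularized games, coverage of the equilibrium alone is insufficient, and unilateral deviations must be covered as well \citep{cd22}. Theorem~\ref{thm:ne} is consistent with this, because a regularized best response cannot exceed $e^\eta$ times the reference policy. The price is the factor $e^{\eta m}$, which is also present in the original theorem. We do not address whether this factor is necessary, or whether the $1/\sqrt n$ rate for GAMD is tight.

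\section{Conclusion}
\label{sec:conclusion}

The fast rate for pessimism-free Nash learning follows from completing a square, one change of measure and a Chernoff bound. This argument needs coverage of the reference policy only, and its one lemma also gives the guarantee for coarse correlated equilibria.

\clearpage
\appendix

\section{Proof}
\label{app:proof}

\subsection{Proof of Lemma~\ref{lem:plugin} and Theorem~\ref{thm:ne}}
\label{app:ne}

\paragraph{Step 1: Completing the Square (Lemma~\ref{lem:plugin}).}
Write $p=p_v$; all sums in this step run over actions. The vector $\eta v-\log(p/\nu)$ is constant, so $J_v(q)+\eta^{-1}\KL(q\|p)$ does not depend on $q$. Also $q\log(q/p)\ge2(q-\sqrt{pq})$ in each coordinate, by $\log t\le t-1$ at $t=\sqrt{p/q}$ (and trivially where $q=0$). Since $p$ and $q$ both sum to one,
\begin{equation}
\label{eq:cost}
J_v(p)-J_v(q)=\eta^{-1}\KL(q\|p)\ge\eta^{-1}\sum(\sqrt q-\sqrt p)^2 .
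\end{equation}
Thus $p$ is the unique maximizer of $J_v$. If $0\le v\le 1$, then $e^{\eta v}\le e^\eta$ and $\ip{\nu}{e^{\eta v}}\ge1$, so $p\le e^\eta\nu$. This proves~(a).

For~(b), use $J_u(q)=J_v(q)+\ip{q}{u-v}$ and~\eqref{eq:cost}, and then $bc-b^2/\eta\le\eta c^2/4$ with $b=\sqrt q-\sqrt p$:
\begin{align*}
J_u(q)-J_u(p)
&\le\sum\Big[(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)(u-v)-\eta^{-1}(\sqrt q-\sqrt p)^2\Big]\\
&\le\frac\eta4\sum(\sqrt q+\sqrt p)^2(u-v)^2
\;\le\;\frac\eta2\sum(q+p)(u-v)^2 .
\end{align*}

\paragraph{Step 2: From the Gap to the Regression Error.}
Fix a player $i$ and a context $x$, and omit $x$ from the notation. Let
\[
\nu=\piref_i,\qquad
u(a_i)=\E_{\ba_{-i}\sim\hat\pi_{-i}}[r_i^\star(a_i,\ba_{-i})],\qquad
v(a_i)=\E_{\ba_{-i}\sim\hat\pi_{-i}}[\hat Q_i(a_i,\ba_{-i})].
\]
By Lemma~\ref{lem:plugin}(a), the true best response is $p_u$, the equilibrium condition says $\hat\pi_i=p_v$, and both are at most $e^\eta\nu$. This holds for every player, so $\hat\pi_{-i}\le e^{\eta(m-1)}\piref_{-i}$. Lemma~\ref{lem:plugin}(b) and Jensen's inequality now give
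\[
V_i^{\dagger,\hat\pi_{-i}}-V_i^{\hat\pi}
=J_u(p_u)-J_u(p_v)
\le\eta e^\eta\ip{\nu}{(u-v)^2}
\le\eta e^\eta\,\E_{\nu\times\hat\pi_{-i}}[\cZ_i^2]
\le\eta\Lam\,\E_{\piref}[\cZ_i^2].
\]
Average over $x\sim\rho$, apply Assumption~\ref{ass:ref}, and sum over the players:
\begin{equation}
\label{eq:det}
\Gap_{\mathrm{NE}}(\hat\pi)\le m\,\eta\,\Lam\,\Cref\,\varepsilon,
\qquad\text{where }\ \varepsilon=\frac1m\sum_{i=1}^m\E_\mu[\cZ_i^2].
\end{equation}

\paragraph{Step 3: Bounding the Regression Error.}
Fix $i$ and $f\in\cQ_i$, and let $z=f-r_i^\star$ and $z_\tau=z(x_\tau,\ba_\tau)$. If $\hat Q_i=f$, then $f$ fits the data at least as well as $r_i^\star$, which means $\sum_\tau(2z_\tau\xi_{\tau,i}-z_\tau^2)\ge0$. By Markov's inequality, independence and the sub-Gaussian bound,
\[
\Pr(\hat Q_i=f)
\le\prod_{\tau=1}^n\E\big[e^{(2z_\tau\xi_{\tau,i}-z_\tau^2)/4}\big]
\le\big(\E_\mu[e^{-z^2/8}]\big)^n
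\le\big(1-\tfrac19\E_\mu[z^2]\big)^n
\le e^{-n\E_\mu[z^2]/9}.
\]
The third inequality uses $e^{-s/8}\le8/(8+s)\le1-s/9$ for $s\in[0,1]$. Multiplying by $e^{n\E_\mu[z^2]/9}$ and summing over $f$ gives $\E\big[e^{n\E_\mu[\cZ_i^2]/9}\big]\le|\cQ|$ for each $i$. Hence $\E[e^{n\varepsilon/9}]\le|\cQ|$, by convexity of the exponential. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{eq:reg}
\varepsilon\le\frac{9\log(|\cQ|/\delta)}{n}.
\end{equation}
Substituting into~\eqref{eq:det} proves Theorem~\ref{thm:ne}. \qed

\begin{remark}
\label{rem:uni}
Under Assumption~\ref{ass:uni}, one can keep the weight $\pi_i'=(p_u+p_v)/2$ in Step~2 and change measure for the opponents only. Theorem~\ref{thm:ne} then also holds with $e^{\eta(m-1)}\Cuni$ in place of $\Lam\Cref$.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:regret}}
\label{app:regret}

Let $M_t=t\,J_{s_t}(q_{t+1})$. Then $M_0=0$, and $M_T\ge T J_{s_T}(q)=\sum_{t=1}^TJ_{v_t}(q)$ by Lemma~\ref{lem:plugin}(a). Since $|s_t-s_{t-1}|=|v_t-s_{t-1}|/t\le1/t$, Lemma~\ref{lem:plugin}(b) with $u=s_t$ and $v=s_{t-1}$ gives
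\[
M_t\le t\,J_{s_t}(q_t)+\frac\eta t=M_{t-1}+J_{v_t}(q_t)+\frac\eta t .
\]
The equality uses $tJ_{s_t}=(t-1)J_{s_{t-1}}+J_{v_t}$. Sum over $t$ and use $\sum_{t\le T}1/t\le1+\log T$. \qed

\subsection{Proof of Theorem~\ref{thm:cce}}
\label{app:cce}

Fix $i$ and $x$, and omit $x$ as before. Let $\nu=\piref_i$ and $v_t=\bar Q_i^{(t)}$. By induction on $t$, the update~\eqref{eq:update} gives $\pi_i^{(t)}=p_{s_{t-1}}=q_t$, in the notation of Lemma~\ref{lem:regret}. Let $q$ be the true best response to $\bar\pi_{-i}$.

\paragraph{Step 1: The Fitted Game.}
Expected rewards are linear in the joint policy and $\KL(\cdot\|\nu)$ is convex. Together with Lemma~\ref{lem:regret}, this gives
\[
\hat V_i^{q\times\bar\pi_{-i}}-\hat V_i^{\bar\pi}
\le\frac1T\sum_{t=1}^T\big(J_{v_t}(q)-J_{v_t}(q_t)\big)
\le\frac{\eta(1+\log T)}T .
\]

\paragraph{Step 2: The True Game.}
The policies $q\times\bar\pi_{-i}$ and $\bar\pi$ are mixtures of products of $m$ Gibbs distributions with payoffs in $[0,1]$. By Lemma~\ref{lem:plugin}(a), both are at most $\Lam\piref$. If $\pi$ is either of them, then
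\[
\big|\hat V_i^\pi-V_i^\pi\big|=\big|\E_\pi[\cZ_i]\big|\le\sqrt{\Lam\,\E_{\piref}[\cZ_i^2]} .
\]
Add these two errors to the bound of Step~1, average over $x\sim\rho$, and sum over $i$. Concavity of the square root and Assumption~\ref{ass:ref} yield
\[
\Gap_{\mathrm{CCE}}(\bar\pi)\le\frac{m\eta(1+\log T)}T+2m\sqrt{\Lam\,\Cref\,\varepsilon},
\]
and~\eqref{eq:reg} completes the proof. \qed

\end{document}
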